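# Learning to signal on a noisy network: urn reinforcement succeeds exactly on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Senders and receivers occupy the two sides of a connected bipartite graph. For each edge, Nature tosses a fair coin, the sender reads it and emits a binary signal, and the receiver reads the signal and guesses the coin. Every bit is misread with probability $\varepsilon<1/2$. Each vertex may hold a population, from which one player is drawn per round. Everybody wins if all the guesses are right. Moves are drawn from urns and reinforced after a win. Argiento, Pemantle, Skyrms and Volkov proved that this scheme is asymptotically optimal for one edge, two players and $\varepsilon=0$. We show that for every $\varepsilon>0$ it is almost surely asymptotically optimal if and only if the graph is a tree, and we find the exponent of convergence. For $\varepsilon=0$ and one edge, we extend their theorem to arbitrary finite populations, which almost surely agree on a single language.

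*MSC:* primary 60J20; secondary 62L20, 91A26

*Keywords:* Urn model; Stochastic approximation; Signaling network; Noise; Łojasiewicz inequality

## 1. Introduction

### 1.1. Motivation for the model

Players who merely repeat what has worked before can sometimes create a language. The basic theorem of this kind is due to Argiento, Pemantle, Skyrms and Volkov [1]. With two equally likely states and two signals, a sender and a receiver who learn by urn reinforcement almost surely come to communicate perfectly.

It is natural to ask how far this extends. Hu, Skyrms and Tarrès [7] allowed arbitrary numbers of states and signals. They proved that the success probability is a submartingale and that the process approaches a set of equilibria. They also showed that inefficient limits have positive probability, already with three states and three signals. Almost sure optimality thus does not survive in general when the alphabets grow.

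One may instead keep the alphabets binary and add players. The last section of [1] reports simulations of several such games, including two senders with one receiver and one sender with two receivers; see also Skyrms [12]. Kious and Tarrès [9] study a different network model, in which agents learn whom to talk to.

We treat networks of arbitrary size and shape, with errors of perception and with many players sharing each role. The players receive a single common reward, so after a loss they cannot tell which link failed. Nor do they know which of their inputs is relevant to which output. Under any positive amount of noise, these handicaps turn out to be harmless precisely when the network has no cycle.

### 1.2. A communication game on a graph

Let $G$ be a finite, connected, simple bipartite graph with $m\ge1$ edges and $d$ vertices. One side consists of sending vertices and the other of receiving vertices. Let $E(v)$ be the set of edges at $v$. Each vertex $v$ has a finite population, whose member $j$ is selected to play with probability $r_v(j)>0$, independently across vertices and rounds.

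In a round, Nature assigns an independent fair bit, the *state*, to each edge. Each selected sender reads the states on her edges and puts a *signal* in $\{0,1\}$ on each. Each selected receiver reads the signals on his edges and puts an *act* in $\{0,1\}$ on each. The round is won if the act equals the state on every edge.

Every bit that is read, whether state or signal, is independently misread with probability $\varepsilon\in[0,1/2)$. Put
$$K=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad \rho=1-2\varepsilon,\qquad W_*=\Big(\frac{1+\rho^2}{2}\Big)^m .$$

If the players could confer, they might fix a label $\sigma_e\in\{0,1\}$ for each edge, and agree that whoever reads $x$ on $e$ will output $x\oplus\sigma_e$ on $e$. We call these $2^m$ strategy profiles **codes**. A code wins with probability $W_*$.

### 1.3. An urn scheme for the network

Player $j$ at vertex $v$ has an urn $u=(v,j,i)$ for each reading $i\in\{0,1\}^{E(v)}$. Its colors are the outputs $o\in\{0,1\}^{E(v)}$, and their initial weights are arbitrary positive numbers. A selected player draws a color from the urn for his or her reading, with probability proportional to weight. After a win, each color drawn gains one unit of weight. After a loss nothing changes.

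### 1.4. Formal construction and statement of results

Let $N_n(u,o)$ be the weight of color $o$ in urn $u$ before round $n$. Put
$$N_n(u)=\sum_oN_n(u,o),\qquad P_n(o|u)=N_n(u,o)/N_n(u).$$
We write $\mathbb P_n,\mathbb E_n$ for conditioning on the rounds before $n$, and $\Delta$ for a forward difference.

A *winning play* $\omega$ consists of one pair $(u,o)=((v,j_v,i_v),o_v)$ at each vertex. The states need not be recorded, since they equal the acts. Under a profile $P$, the probability of $\omega$ is
$$w(\omega)=2^{-m}\prod_v r_v(j_v)P(o_v|v,j_v,i_v)\prod_{e=vv'}K(o_{v,e},i_{v',e})\,K(o_{v',e},i_{v,e}).\tag{1.1}$$
Senders and receivers enter this formula in the same way. The probability of a win is $W=\sum_\omega w(\omega)$. A subscript $n$ on a function of $P$ denotes evaluation at $P_n$.

Thus $\{N_n\}$ is the Markov chain that adds one to every pair in $\omega$ with probability $w_n(\omega)$, and stays put with probability $1-W_n$. Let $\mathrm{win}_n$ be the number of wins in the first $n$ rounds.

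**Theorem 1.1.** *Let the populations and the initial weights be arbitrary.*

*(a) Suppose that $G$ is a tree, and that $\varepsilon>0$ or $m=1$. Then, with probability one, $P_n$ converges to a code,*
$$\frac{\mathrm{win}_n}{n}\to W_*=\max W,\qquad\text{and}\qquad W_*-W_n=n^{-2\rho^2/(1+\rho^2)+o(1)} .$$
*If all initial weights are equal, each code is the limit with probability $2^{-m}$.*

*(b) Suppose that $G$ contains a cycle. Then, for every $\varepsilon\in[0,1/2)$, with positive probability $\limsup \mathrm{win}_n/n<W_*$.*

Theorem 1.1 of [1] is the case $m=1$, $\varepsilon=0$, with one player at each vertex and without the rate.

**Remark 1.2.** For $\varepsilon=0$ and a tree with $m\ge2$, we prove the almost sure conclusions of (a) on the event that $\liminf N_n(u)/n>0$ for every urn. We do not prove that this event has probability one.

## 2. Relation to stochastic approximation and an ODE

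The polynomial $W$ is affine in the probabilities at any one vertex. Define
$$q(u,o)=\frac{\partial W}{\partial P(o|u)}\in[0,1],\qquad \bar q(u)=\sum_oP(o|u)q(u,o).$$
The pair $(u,o)$ is reinforced with probability $P(o|u)q(u,o)$, and the urn $u$ with probability $\bar q(u)$.

As is usual for this learning rule [2,6], we include the sizes $\nu_n(u)=N_n(u)/n$ in the state and put $X_n=(P_n,\nu_n)$. Write $\omega=\emptyset$ for a loss. For $X=(P,\nu)$, let $\Phi(X,\omega)$ have components
$$\Phi_{u,o}=\frac{\mathbf 1_{(u,o)\in\omega}-P(o|u)\mathbf 1_{u\in\omega}}{\nu(u)},\qquad \Phi_u=\mathbf 1_{u\in\omega}-\nu(u).$$
Its mean is the vector field
$$F_{u,o}=\frac{P(o|u)\,(q(u,o)-\bar q(u))}{\nu(u)},\qquad F_u=\bar q(u)-\nu(u).$$
This field is smooth on the part of the affine space $\{\sum_oP(o|u)=1\text{ for all }u\}$ where $\nu>0$. While $\nu_n$ stays bounded away from zero,
$$\Delta X_n=\frac{F(X_n)+\xi_n}{n}+O(n^{-2}),\tag{2.1}$$
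where $\xi_n=\Phi-F$ is a bounded martingale difference. The associated ODE is $X'=F(X)$.

**Proposition 2.1** (*Codes and traps*). *On a tree, $\max W=W_*$. If $G$ has a cycle, there is a pure profile with $W<W_*$ at which the prescribed color of each urn $u$ is the unique maximizer of $q(u,\cdot)$.*

**Proof.** For the first assertion we may assume one player per vertex, since $W$ depends only on the average strategy of each population. We use induction on $m$, with $W=1$ when $m=0$.

Let the leaf $v'$ be joined to $v$ by $e$, and let $p$ be its strategy. Summing its factors in (1.1) gives
$$M(x,y)=\sum_{a,b}K(y,a)\,p(b|a)\,K(b,x),$$
where $x$ and $y$ are the reading and output of $v$ on $e$. We have $\sum_xM(x,y)=1$ and $|M(1,1)-M(1,0)|\le\rho^2$. Hence $\sum_x\max_yM(x,y)\le1+\rho^2$. For fixed $x$, the strategy of $v$ with $y$ summed out is a strategy on $G-v'$. So $W$ is at most $(1+\rho^2)/2$ times the maximum for $G-v'$.

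For the second assertion, consider profiles in which each $v$ has a permutation $\pi_v$ of $E(v)$ and outputs on $\pi_v(e)$ the bit read on $e$. The $2m$ directed edges then split into loops, and
$$W=2^{-m}\prod_{\text{loops}}\operatorname{tr}K^{\ell}=2^{-m}\prod_{\text{loops}}(1+\rho^\ell),$$
where $\ell$ is the length of the loop. If no loop visits a vertex twice, then for $u=(v,j,i)$,
$$q(u,o)=C_u\prod_{e\in E(v)}K^{\ell(e)}(o_{\pi_v(e)},i_e).\tag{2.2}$$
Here $C_u>0$, and $\ell(e)$ is the length of the loop entering $v$ along $e$. The diagonal entries of $K^\ell$ exceed the others, so the prescribed color is the unique maximizer.

Identity permutations give a code, with $m$ loops of length two. Now take a cycle of length $\ell\ge4$, and at each of its vertices transpose the two cycle edges. This replaces $\ell$ loops of length two by two loops of length $\ell$. Since $(1+\rho^\ell)^2<(1+\rho^2)^\ell$, the resulting profile has $W<W_*$. $\square$

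Let $X^*=(P,\nu)$ be a zero of $F$, with $P$ a profile and $\nu>0$. Let $\mathcal T$ be the space of vectors $h(u,o)$ that vanish off the support of $P$ and sum to zero in each urn. Call $X^*$ a **saddle** if the Hessian $H$ of $W$ at $P$ does not vanish identically on $\mathcal T\times\mathcal T$.

Let $E^{\rm u}$ and $E^{\rm cs}$ be the sums of the generalized eigenspaces of $DF(X^*)$ for eigenvalues with positive and nonpositive real part, respectively.

**Proposition 2.2** (*Instability of saddles*). *At a saddle, $E^{\rm u}\neq\{0\}$, and $\Phi(X^*,\omega)\notin E^{\rm cs}$ with positive probability.*

**Proof.** On the support of $P$ we have $q(u,o)=\bar q(u)=\nu(u)$. Give $\mathcal T$ the inner product
$$\langle h,h'\rangle=\sum \frac{\nu(u)h(u,o)h'(u,o)}{P(o|u)},$$
the sum being over the support. Let $J$ be the self-adjoint operator representing $H$. The subspaces belonging to different urns are orthogonal, and $H$ vanishes on each of them. Thus $J$ is nonzero with trace zero, and has an eigenvector $h$ with eigenvalue $\lambda>0$.

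Let $\mathcal S$ be the direct sum of $\mathcal T$ and the $\nu$-directions. Differentiating $F$ shows that $DF(X^*)$ preserves $\mathcal S$, and that the $P$-component of $DF(X^*)(h',\nu')$ is $Jh'$. The functional $\phi(h',\nu')=\langle h,h'\rangle$ therefore satisfies $\phi\circ DF(X^*)=\lambda\phi$ on $\mathcal S$. So $\lambda$ is an eigenvalue of $DF(X^*)$, and $\phi$ vanishes on $\mathcal S\cap E^{\rm cs}$.

Almost surely $\Phi(X^*,\omega)\in\mathcal S$, and $\phi(\Phi)=\sum_{(u,o)\in\omega}h(u,o)/P(o|u)$. Separating diagonal from off-diagonal terms in the square gives
$$\mathbb E\,\phi(\Phi)^2=\langle h,h\rangle+H(h,h)=(1+\lambda)\langle h,h\rangle>0.\qquad\square$$

Not every inefficient equilibrium on a tree is a saddle. If all players use constant outputs and $\varepsilon>0$, then $\mathcal T=\{0\}$ and $DF$ has no positive eigenvalue. Such equilibria have to be excluded by a different argument.

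## 3. Probabilistic analysis

In pathwise estimates, constants may depend on the sample path. Put
$$z_n=\frac1n+\sum_{u,o}\frac{q_n(u,o)}{N_n(u)} .$$
The first part of the next lemma uses a martingale that is standard for reinforced processes; see for instance [14]. The second part controls the noise with no assumption on the sizes of the urns.

**Lemma 3.1.** *With probability one, for every pair $(u,o)$,*
$$\log N_n(u,o)=\sum_{k<n}\frac{q_k(u,o)}{N_k(u)}+O(1).\tag{3.1}$$
*Moreover, $\sum_{k\le n}z_k=O(\log n)$ and $z_n=O(n^{-\beta})$, where $\beta=(4d)^{-d}$.*

**Proof.** The sum $\sum_{k<n}\Delta N_k(u,o)/N_k(u,o)$ differs from $\log N_n(u,o)$ by a bounded amount, and its compensator is the sum in (3.1). Its squared increments total at most $\sum_{l\ge0}(N_1(u,o)+l)^{-2}$. The compensated sum is therefore an $L^2$-bounded martingale. This proves (3.1), and the bound on $\sum z_k$ follows.

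Fix $\omega$ and $(u,o)\in\omega$, and let $h_k=w_k(\omega)/P_k(o|u)$. Then $q_k(u,o)$ is a finite sum of such terms. Put $\beta_l=(4d)^{-l}$. There are $d-1$ other pairs in $\omega$, so for some $l\in\{0,\dots,d-1\}$ none of their weights at time $n$ lies in $(n^{\beta_{l+1}},n^{\beta_l}]$.

Let $n-n^{\beta_l}/2\le k\le n$. A weight above this interval was at least half as large at time $k$. A weight below it was at least its initial value. Since urn totals only increase,
$$h_k\ge c\,n^{-d\beta_{l+1}}h_n=c\,n^{-\beta_l/4}h_n .$$
Summing over these $k$ gives
$$c\,n^{3\beta_l/4}\,\frac{h_n}{N_n(u)}\le\sum_{k\le n}z_k=O(\log n).$$
As $3\beta_l/4>\beta$, the last assertion follows. $\square$

Call a sequence **negligible** if it is $O(n^{-c})$ for some $c>0$. Call it **tame** if it is the sum of a negligible sequence and one of bounded variation. Tame sequences converge. Their sums, products and Cesàro means are tame, as are their reciprocals when the limit is nonzero. Call $g_n$ **log-summable** if $\sum|g_n|/n<\infty$.

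We divide the proof of Theorem 1.1(a) into four propositions.

**Proposition 3.2** (*Convergence*). *For every $G$ and $\varepsilon$, the following hold almost surely.*

*(i) Every $w_n(\omega)$ and every $N_n(u,o)/n$ is tame, and $\nu(u):=\lim\nu_n(u)=\lim\bar q_n(u)$.*

*(ii) Every $P_n(o|u)(q_n(u,o)-\bar q_n(u))$ is log-summable.*

*(iii) For some $\theta>0$ and every $\omega$,*
$$\sup_{k\ge n}|w_k(\omega)-w_\infty(\omega)|=O\big((W_\infty-W_n)_+^\theta+n^{-\theta}\big).$$

Call an urn **active** if $\nu(u)>0$.

**Proposition 3.3** (*No urn falls out of use*). *If $\varepsilon>0$ or $m=1$, then almost surely every urn is active.*

**Proposition 3.4** (*Limits on a tree*). *Let $G$ be a tree. Almost surely on the event that every urn is active, either $P_n$ converges to a code or $X_n$ converges to a saddle.*

**Proposition 3.5** (*No convergence to saddles*). *The probability that $X_n$ converges to some saddle is zero.*

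The first proposition uses $W$ as a Lyapunov function, as in [7], together with the Łojasiewicz inequality. That inequality was applied to learning dynamics and stochastic gradients in [4,5,13]. The additional issue here is that the urns may grow at incomparable rates. The last proposition adapts the method of Pemantle [11], in the form used in [3, Section 9] and [1]. Benaïm [5] pointed out that this method excludes a whole neighborhood, and so handles continua of equilibria once convergence is known. The main new step is Proposition 3.4.

**Proof of Proposition 3.2.** Let $s_n(u,o)=\Delta P_n(o|u)/P_n(o|u)$. Reinforcing $(u,o')$ changes $P(o|u)$ by $(\mathbf 1_{o=o'}-P(o|u))/(N(u)+1)$. Hence $s_n$ is bounded in terms of the initial weights, and
$$\mathbb E_ns_n(u,o)=\frac{q_n(u,o)-\bar q_n(u)}{N_n(u)+1},\qquad \mathbb E_n|s_n(u,o)|\le2z_n .\tag{3.2}$$
For $(u,o)\in\omega$ we have $w_n(\omega)\le P_n(o|u)q_n(u,o)$, and so $w_n(\omega)|s_n(u,o)|\le z_n$.

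Expand the product in
$$w_{n+1}(\omega)=w_n(\omega)\prod_{(u,o)\in\omega}(1+s_n(u,o)).$$
The preceding bounds give $|\Delta w_n(\omega)|\le Cz_n$. They also show that each term with two or more factors $s_n$ has conditional mean $O(z_n^2)$. Thus $\mathbb E_n\Delta w_n(\omega)=b_n(\omega)+O(z_n^2)$, where
$$b_n(\omega)=w_n(\omega)\sum_{(u,o)\in\omega}\frac{q_n(u,o)-\bar q_n(u)}{N_n(u)+1}.$$

Put $a=\beta/3$. By Lemma 3.1, $\sum k^{2a}z_k^2<\infty$. The martingale increments of $w_k(\omega)$, multiplied by $k^a$, therefore form an almost surely convergent series. Summation by parts gives
$$w_n(\omega)=\text{const}+\sum_{k<n}b_k(\omega)+O(n^{-a}).\tag{3.3}$$

Let $S_n(u)=\sum_oP_n(o|u)(q_n(u,o)-\bar q_n(u))^2$. Then
$$\sum_\omega b_n(\omega)=D_n:=\sum_u\frac{S_n(u)}{N_n(u)+1}\ge0 .$$
Since $W_n$ is bounded, (3.3) shows that it converges and that
$$Q_n:=\sum_{k\ge n}(D_k+k^{-1-a})=W_\infty-W_n+O(n^{-a}).\tag{3.4}$$

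The Łojasiewicz inequality [10] states that, near any point $t_0$, a real analytic function satisfies $|f-f(t_0)|^\gamma\le C|\nabla f|$ for some $C$ and some $\gamma\in(1/2,1)$. Substitute $P(o|u)=t(u,o)^2$. Then $W$ becomes an analytic function on a product of unit spheres, with squared gradient norm $4\sum_uS(u)$. Covering the compact level set $\{W=W_\infty\}$ by finitely many neighborhoods, we obtain $\gamma\in(1/2,1)$ such that, for large $n$,
$$|W_\infty-W_n|^{2\gamma}\le C\sum_uS_n(u)\le CnD_n .$$
By (3.4), $Q_n^{2\gamma}\le Cn(Q_n-Q_{n+1})$. Hence $Q_{n+1}^{1-2\gamma}-Q_n^{1-2\gamma}\ge c/n$, and
$$Q_n=O\big((\log n)^{-\kappa}\big),\qquad \kappa=\frac1{2\gamma-1}>1 .$$

Choose $\theta>0$ with $(1-2\theta)\kappa>1$. Apply Cauchy–Schwarz on each block $2^l\le\log k<2^{l+1}$, on which $\sum z_k=O(2^l)$. For large $n$ this gives
$$\sum_{k\ge n}\sqrt{D_kz_k}\le C\sum_{l\ge0}\big(2^l\min\{Q_n,2^{-\kappa l}\}\big)^{1/2}\le CQ_n^\theta .\tag{3.5}$$
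The last step uses $\min\{A,B\}\le A^{2\theta}B^{1-2\theta}$.

Now $P_n(o|u)|q_n(u,o)-\bar q_n(u)|\le\sqrt{S_n(u)}$. It follows that both $|b_n(\omega)|$ and $n^{-1}P_n(o|u)|q_n(u,o)-\bar q_n(u)|$ are $O(\sqrt{D_nz_n})$. So (3.3)–(3.5) give the tameness of $w_n(\omega)$, statement (ii), and, after decreasing $\theta$, statement (iii). Finally, the strong law for bounded martingale differences gives
$$N_n(u,o)=\sum_{k<n}\ \sum_{\omega\ni(u,o)}w_k(\omega)+O(n^{2/3}),\tag{3.6}$$
which completes (i). $\square$

**Proof of Proposition 3.3.** If $\varepsilon>0$, then (1.1) gives $q((v,j,i),o)\ge2^{-m}\varepsilon^{2m}r_v(j)$. Every urn is then active by Proposition 3.2(i).

Now let $\varepsilon=0$ and $m=1$, with vertices $v,v'$. Let $p_n(x|y)$ and $p'_n(y|x)$ be the average strategies of the two populations. Put
$$\delta_n=p_n(1|1)-p_n(1|0),\qquad \delta'_n=p'_n(1|1)-p'_n(1|0),$$
so that $W_n=(1+\delta_n\delta'_n)/2$. For $u_y=(v,j,y)$ and $r=r_v(j)$, equation (3.1) reads
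$$\log N_n(u_y,x)=\frac r2\sum_{k<n}\frac{p'_k(y|x)}{N_k(u_y)}+O(1).\tag{3.7}$$
The left side is at most $\log n+O(1)$. Consequently,
$$u_y\text{ is active if }\liminf_n\big(p'_n(y|0)+p'_n(y|1)\big)>0.\tag{3.8}$$
The symmetric statements hold at $v'$. If $W_\infty>1/2$, then $|\delta_n|$ and $|\delta_n'|$ are eventually bounded away from zero, and (3.8) applies to every urn.

Suppose then that $W_\infty\le1/2$. We claim that
$$\nu(u_y)\log N_n(u_y,x)=\frac r2\sum_{k<n}\frac{p'_k(y|x)}k+o(\log n).$$
If $u_y$ is active, this is immediate from (3.7). If it is not, then $N_k(u_y)=o(k)$, and (3.7) forces the sum on the right to be $o(\log n)$. Adding over $y$,
$$\sum_y\nu(u_y)\log N_n(u_y,x)=(r/2+o(1))\log n .$$
But $\nu(u_0)+\nu(u_1)=rW_\infty\le r/2$. It follows that $W_\infty=1/2$, that some $u_y$ is active, and that for this urn $N_n(u_y,x)=n^{1-o(1)}$ for both $x$.

Hence $p_n(x|0)+p_n(x|1)\ge n^{-o(1)}$ for both $x$, and likewise for $p'_n$. Summing (3.7) over $x$ and using $N_k(u_y)\le N_n(u_y)$, we conclude that
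$$N_n(u)=n^{1-o(1)}\quad\text{for every urn }u.\tag{3.9}$$
There are now two cases.

First suppose that $\delta_n\delta'_n\ge-n^{-1/2}$ for infinitely many $n$. If $u$ were inactive, Proposition 3.2(iii) would give $\sup_{k\ge n}\bar q_k(u)=O(n^{-\theta/2})$ along these $n$. By (3.6), $N_{n^2}(u)=O(n^{2-\theta/2}+n^{4/3})$, contradicting (3.9).

Otherwise $\delta_n\delta'_n<-n^{-1/2}$ eventually. Both factors then exceed $n^{-1/2}$ in modulus, while by (3.9) their increments are at most $n^{-1+o(1)}$. Their signs are therefore eventually constant. After relabeling the signals, $\delta_n>0>\delta'_n$. Subtracting two instances of (3.7) gives
$$\log\frac{N_n(u_y,y)}{N_n(u_y,1-y)}=\frac r2\sum_{k<n}\frac{\delta'_k}{N_k(u_y)}+O(1),$$
which is bounded above. So $p_n(1-y|y)$ is bounded away from zero for both $y$. The same computation at $v'$, using $\delta_n>0$, bounds $p'_n(x|x)$ away from zero for both $x$. Now (3.8) and its counterpart at $v'$ show that every urn is active. $\square$

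Different urns accumulate the same payoff differences at different rates. The next lemma allows us to compare them.

**Lemma 3.6.** *Let $g_k$ be bounded. Put $\Gamma_n=\sum_{k<n}g_k/k$ and $\Gamma_n^t=\sum_{k<n}t_kg_k/k$. Then one of the following holds.*

*(i) $\Gamma^t_n$ is bounded for every tame $t$.*

*(ii) Along some subsequence, $\Gamma_n$ tends to $+\infty$ or to $-\infty$, and $\Gamma^t_n/\Gamma_n\to t_\infty$ for every tame $t$.*

**Proof.** The negligible part of $t$ contributes a convergent series. For $t$ of bounded variation,
$$\Gamma^t_n=t_n\Gamma_n-\sum_{k<n}\Gamma_{k+1}\Delta t_k .$$
If $\Gamma$ is bounded, this gives (i). Otherwise the last sum is $o(\max_{k\le n}|\Gamma_k|)$. Take a subsequence of record times of $|\Gamma_n|$ along which $\Gamma_n$ has constant sign. $\square$

**Proof of Proposition 3.4.** Since every urn is active, $P_n$ is tame, and so is every polynomial in $P_n$. Below, "support" refers to the limit $P_\infty$. By (3.1),
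$$\frac{\log P_n(o|u)}{\log n}\to\frac{q_\infty(u,o)}{\nu(u)}-1 .\tag{3.10}$$
Thus $\max_oq_\infty(u,o)=\nu(u)>0$, every color in the support is a maximizer, and every non-maximizer has negligible probability. In particular $X_\infty$ is a zero of $F$.

Fix an edge $e=vv'$. Write an urn at $v$ as $(x,\alpha)$, where $x$ is the reading on $e$ and $\alpha$ lists the player and the other readings. Write a color as $(y,\eta)$, where $y$ is the output on $e$.

Deleting $e$ splits the tree into two sides. Multiply the factors in (1.1) that belong to vertices and edges on the side of $v$, omitting the $P$-factor of $v$ itself. Sum over all choices at the other vertices on that side, and call the result $R(\alpha,\eta)$. It involves neither $(x,y)$ nor the strategies at $v$ and $v'$. With primes denoting the same objects at $v'$, put
$$L(x,y)=\sum_{\alpha,\eta}P(y,\eta|x,\alpha)R(\alpha,\eta),\qquad \Lambda(x)=L(x,0)+L(x,1),$$
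$$M(x,y)=2^{-m}\sum_{a,b}K(y,a)L'(a,b)K(b,x).$$
Then
$$W=\sum_{x,y}L(x,y)M(x,y),\qquad q\big((x,\alpha),(y,\eta)\big)=M(x,y)R(\alpha,\eta).\tag{3.11}$$

We use three terms, all relative to $e$.

- The end $v$ is *decided* if, for some $\sigma$, every color in the support of every urn at $v$ has $y=x\oplus\sigma$.
- The edge $e$ is *settled* if, for some $\sigma$, the colors violating this rule have negligible probability in all urns at both ends.
- The end $v$ is *balanced* if $\Lambda_n(1)-\Lambda_n(0)$ is log-summable.

*Step 1: if one end of $e$ is decided, then $e$ is settled.*

Let $v$ be decided with label $\sigma$. By (3.11), if $(y,\eta)$ is in the support of $(x,\alpha)$, then $\eta$ maximizes $R_\infty(\alpha,\cdot)$. Hence
$$L_\infty(x,y)=C_0\mathbf 1_{y=x\oplus\sigma},\qquad C_0=\sum_\alpha\max_\eta R_\infty(\alpha,\eta)>0 .$$
So $M'_\infty(a,b)=2^{-m}C_0K^2(b,a\oplus\sigma)$, which is maximized only at $b=a\oplus\sigma$. A color at $v'$ that violates the rule is therefore not a maximizer, and has negligible probability. In particular $v'$ is decided with label $\sigma$. The same argument now applies with the ends exchanged.

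*Step 2: if $e$ is unsettled and $v'$ is balanced, then in every urn at $v$ the colors $(0,\eta)$ and $(1,\eta)$ are both in the support or both outside it.*

We have
$$\sum_x\big(M_n(x,1)-M_n(x,0)\big)=2^{-m}\rho\,\big(\Lambda'_n(1)-\Lambda'_n(0)\big).$$
So $g_n:=M_n(1,1)-M_n(1,0)$ differs from $M_n(0,0)-M_n(0,1)$ by a log-summable sequence. For every urn $u=(x,\alpha)$ and every $\eta$, (3.1) and (3.11) then give
$$\log\frac{P_n(x,\eta|u)}{P_n(1-x,\eta|u)}=\sum_{k<n}\frac{t_kg_k}k+O(1),\qquad t_k=\frac{R_k(\alpha,\eta)}{\nu_k(u)} .$$
The sequence $t$ is tame, and $t_\infty>0$ whenever either color is in the support.

In case (ii) of Lemma 3.6, all the logarithms with $t_\infty>0$ would tend to the same infinity along one subsequence. Since $P_n$ converges, $v$ would be decided, contrary to Step 1. So case (i) holds and the logarithms are bounded, as required.

*Step 3: under the hypotheses of Step 2, $v$ is balanced too.*

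By Proposition 3.2(ii), $q_n(u,o)-\bar q_n(u)$ is log-summable for every $o$ in the support of $u$. With Step 2 and (3.11), this shows for both $x$ that
$$M_n(x,1)-M_n(x,0)\text{ is log-summable},\qquad M_\infty(x,0)>0.\tag{3.12}$$

Fix $\alpha$ and put $u_x=(x,\alpha)$. By Step 2 we may choose $\eta_x$ with $(0,\eta_x)$ in the support of $u_x$. By (3.1),
$$\log\frac{P_n(0,\eta_0|u_x)}{P_n(0,\eta_1|u_x)}=\sum_{k<n}\frac{M_k(x,0)}{\nu_k(u_x)}\cdot\frac{R_k(\alpha,\eta_0)-R_k(\alpha,\eta_1)}{k}+O(1).$$
The left side is bounded below for $x=0$ and bounded above for $x=1$. The weights $M_k(x,0)/\nu_k(u_x)$ are tame with positive limits, so case (ii) of Lemma 3.6 is impossible. Both logarithms are therefore bounded, and $(0,\eta_0)$ is in the support of both urns.

Consequently $\bar q_n(u_x)-M_n(x,0)R_n(\alpha,\eta_0)$ is log-summable for both $x$. By (3.12), so is
$$\sum_{y,\eta}P_n(y,\eta|u_x)R_n(\alpha,\eta)-R_n(\alpha,\eta_0).$$
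Subtract the case $x=0$ from the case $x=1$ and sum over $\alpha$. This shows that $v$ is balanced.

*Step 4: conclusion.*

If every edge is settled, $P_\infty$ is a code. Otherwise, root the tree and take an unsettled edge $e=vv'$ as far from the root as possible, with $v'$ its far end. All edges on the side of $v'$ are settled. Let there be $m'$ of them.

Up to a negligible error, we may restrict the sum defining $\Lambda'_n(a)$ to outputs that obey the rules on these edges. The $K$-factors then depend only on the readings. For fixed players and readings, the $P$-factors sum to one over the permitted outputs, again up to a negligible error. Summing over the two readings on an edge with label $\sigma$ contributes
$$\sum_{i,i'}K(i\oplus\sigma,i')K(i'\oplus\sigma,i)=1+\rho^2 .$$
Thus $\Lambda'_n(a)-(1+\rho^2)^{m'}$ is negligible for both $a$, and $v'$ is balanced. By Step 3, $v$ is balanced as well. So Step 2 applies at both ends.

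Choose an urn $(x,\alpha)$ at $v$ and an $\eta$ such that $(0,\eta)$ and $(1,\eta)$ are in its support. Let $h\in\mathcal T$ move unit mass from the first color to the second. Choose $h'$ in the same way at $v'$. By (3.11),
$$H(h,h')=\pm2^{-m}\rho^2R_\infty(\alpha,\eta)R'_\infty(\alpha',\eta')\ne0 .$$
Hence $X_\infty$ is a saddle. $\square$

**Proof of Proposition 3.5.** We show that each saddle $X^*$ has an open neighborhood $U$ such that
$$\mathbb P(X_n\in U\text{ for all large }n)=0.\tag{3.13}$$
Countably many such neighborhoods cover the set of saddles, so this suffices. Constants in this proof are deterministic.

The center-stable manifold theorem [8] provides a locally invariant $C^2$ manifold for $F$ through $X^*$. In coordinates centered at $X^*$, it is the graph of a map $\psi:E^{\rm cs}\to E^{\rm u}$ with $\psi(0)=0$ and $D\psi(0)=0$. Put $Y(X)=X^{\rm u}-\psi(X^{\rm cs})$.

The $C^1$ function $DY\cdot F$ vanishes where $Y=0$. Integrating its derivative in the $E^{\rm u}$ direction gives $DY\cdot F=AY$, where $A$ is continuous and $A(X^*)=DF(X^*)|_{E^{\rm u}}$. The eigenvalues of this operator have positive real part. We may therefore choose an inner product on $E^{\rm u}$ and a small bounded $U$ such that $\langle Ay,y\rangle\ge c|y|^2$ on $U$.

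Write $Y_k=Y(X_k)$ and $\zeta_k=DY(X_k)\xi_k$. For $X_k\in U$ and $k$ large, (2.1) gives
$$\Delta Y_k=\frac{A(X_k)Y_k+\zeta_k}{k}+O(k^{-2}).\tag{3.14}$$
By Proposition 2.2 and continuity, we may shrink $U$ and $c$ so that $\mathbb E_k|\zeta_k|^2\ge c$ there.

Let $n$ be large and $X_n\in U$. Let $T$ be the first subsequent exit time from $U$. Let $\tau$ be the first $k\ge n$ with $|Y_k|\ge bn^{-1/2}$, where $b^2=c/16$. For $n\le k<T\wedge\tau$, (3.14) gives
$$\mathbb E_k\Delta|Y_k|^2\ge ck^{-2}-C|Y_k|k^{-2}-Ck^{-3}\ge\tfrac c2k^{-2}.$$
If $\tau>n$, the stopped process satisfies $|Y|^2\le4b^2/n$. Optional stopping yields $\frac c{2n}\mathbb P_n(T\wedge\tau=\infty)\le4b^2/n$. In either case,
$$\mathbb P_n(T\wedge\tau<\infty)\ge1/2.$$

Suppose that $\tau<T$. Let $e_k=Y_k/|Y_k|$, with $e_k=0$ if $Y_k=0$. For $\tau\le k<T$,
$$|Y_{k+1}|\ge\langle e_k,Y_{k+1}\rangle\ge\Big(1+\frac ck\Big)|Y_k|+\frac{\langle e_k,\zeta_k\rangle}k-\frac C{k^2}.$$
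The martingale $\sum\langle e_k,\zeta_k\rangle/k$, run from $\tau$ to $T$, has variance at most $V=C/n$. By the one-sided Kolmogorov inequality, it stays above $-t$ with conditional probability at least $t^2/(V+t^2)$. For $t=bn^{-1/2}/4$, this is a constant $p>0$ independent of $n$. On that event, for $\tau\le k\le T$,
$$|Y_k|\ge\tfrac12bn^{-1/2}+c\sum_{l=\tau}^{k-1}\frac{|Y_l|}l .$$
If $T$ were infinite, the right side would diverge, although $Y$ is bounded on $U$.

Therefore $\mathbb P_n(T<\infty)\ge p/2$. For each $n_0$, the event $\{X_k\in U\text{ for all }k\ge n_0\}$ thus has conditional probability at most $1-p/2$ at all large times. By Lévy's zero-one law it is null, which proves (3.13). $\square$

**Proof of Theorem 1.1.** In both parts we use the martingale strong law $\mathrm{win}_n=\sum_{k\le n}W_k+o(n)$.

(a) Propositions 3.3–3.5 show that $P_n$ converges to a code. Hence $\mathrm{win}_n/n\to W_*$, which is the maximum of $W$ by Proposition 2.1. When the initial weights are equal, the law of the process is invariant under exchanging the two signals on any edge. All codes are then equally likely.

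For the rate, relabel the signals so that the limit has $\sigma\equiv0$, and put $\chi=(1-\rho^2)/(1+\rho^2)$. If $o$ differs from the prescribed color of $u$ in $l\ge1$ places, then (2.2) gives $q_\infty(u,o)/\nu(u)=\chi^l$. By (3.10),
$$P_n(o|u)=n^{\chi^l-1+o(1)} .$$
The sum $Z_n$ of the probabilities of all unprescribed colors is thus $n^{\chi-1+o(1)}$. Expanding $W$ at the code gives
$$W_*-W_n=\sum_{u,o}\big(\nu(u)-q_\infty(u,o)\big)P_n(o|u)+O(Z_n^2).$$
This is comparable to $Z_n$, and $1-\chi=2\rho^2/(1+\rho^2)$.

(b) Take the inefficient profile of Proposition 2.1, with prescribed colors $o_u$, and put $Z_n=\sum_u(1-P_n(o_u|u))$. By continuity there is $a>0$ such that, whenever $Z_n<a$, we have $W_n<W_*-a$ and each $o_u$ maximizes $q_n(u,\cdot)$. By (3.2), $\mathbb E_n\Delta Z_n\le0$ whenever $Z_n<a$.

Since $q(u,o_u)>0$ at this profile, each pair $(u,o_u)$ belongs to a winning play of positive probability that uses only prescribed colors. A suitable finite sequence of such plays brings $Z_n$ below $a/2$. From there, the maximal inequality for nonnegative supermartingales shows that $Z$ stays below $a$ forever with probability at least $1/2$. On that event, $\limsup\mathrm{win}_n/n\le W_*-a$. $\square$

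## 4. Discussion

The proof shows why the shape of the network matters. On a tree, an edge is the only connection between its two sides. At an outermost unsettled edge, neither end can gain a lasting advantage from a constant output. Both ends therefore keep randomizing, and this makes the equilibrium unstable. On a cycle, the players can fall into the habit of passing each bit to the wrong neighbor, and no one can improve on that alone.

Positive noise is used only in Proposition 3.3, to keep every urn active. The other propositions hold for $\varepsilon=0$, which justifies Remark 1.2. Without noise, an urn might be consulted in a vanishing fraction of the wins, and our comparison of urns through Lemma 3.6 would then fail. On a single edge we excluded this using the identity $W=(1+\delta\delta')/2$. We have no substitute for that identity on a general tree.

**Problem.** *For $\varepsilon=0$, determine whether on every tree all urns are almost surely active.*

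One can also ask about individual edges when $\varepsilon>0$. The proof of Theorem 1.1(b) shows that any edge on a cycle fails to settle with positive probability. We do not know whether a bridge between two parts that both contain cycles must settle.
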